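# A One-Split Proof of the Expected Depth Formula for Isolation Forest

Claude

*Autonomous unpublished manuscript*

## Abstract

Isolation Forest (iForest) scores a point by the number of random splits needed to isolate it. Zheng, Zhang, Lyu, Jiang and Zhou base their study of its inductive bias on a closed form for the expectation of this number in one dimension. This paper gives a short proof of their formula that examines only the first split. The key is to read the terms of the formula as weights carried by the data points. A uniform split cuts off one unit of weight on average, so the expected number of splits is the total weight. The proof needs no left-right decomposition, auxiliary randomness or ancestor probabilities. The same computation bounds the expected depth in $d$ dimensions by $d$ times that of any coordinate projection without ties, and the factor $d$ is optimal.

## 1 INTRODUCTION

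Unsupervised anomaly detection asks for the unusual points of a dataset that comes without labels. A standard tool for the task is iForest (Liu et al., 2008). It grows Isolation Trees (iTrees) by splitting the data at random until every point stands alone, and it reports the points of small average depth. As the number of trees grows, this average tends to the expected depth in a single iTree, which therefore determines what the detector regards as anomalous.

In one dimension, the expected depth is known exactly. Zheng et al. (2025, Theorem 3.5) express it as a sum of ratios of gaps to distances, and their case studies of iForest start from this theorem. They prove it through a random walk model, a formula for the extreme points and a decomposition lemma. Earlier, Pelletier (2024) derived an analytical expression for the infinite-forest score, and Morales et al. (2020, Lemma 8) used the probability that one gap is an ancestor of another. The latter is the classical calculation for weighted randomized search trees (Seidel and Aragon, 1996). Jain et al. (2026, Section 2) turn it into a brief derivation with exponential clocks, which is the simplest earlier proof that we have read. Szalai and Horváth (2026) also report an elementary algebraic proof in their Appendix A. We have seen their account of the formula but not that appendix, so we cannot rank their proof against ours or exclude an overlap.

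This paper aims to prove the formula from the definition of an iTree and as little else as possible. Fix a target point, and give every other point the weight

$$
\frac{\text{gap to its neighbor in the direction of the target}}{\text{distance to the target}}\,.
$$

A split cuts a point off from the target with probability distance/range. In the expected loss of weight, the distances cancel and the gaps add up to the range. Each split thus removes one unit of weight on average, and induction finishes the proof.

The paper makes two contributions:

1. We prove the expected depth formula at full strength from one identity about one split, treating extreme and interior points together.
2. We use the same identity to obtain an upper bound, with an optimal constant, in every dimension.

Section 2 fixes the setting. Section 3 introduces the weights and states the formula. Section 4 compares the proof with earlier ones and turns to higher dimensions, and Section 5 concludes. The Appendix contains the proofs, none of which relies on a cited result.

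## 2 PRELIMINARY

**Settings.** The dataset $D$ is a fixed set of $n\ge 1$ distinct points. Until Section 4, these are real numbers $x_1<\dots<x_n$. A *gap* is the interval between two consecutive points. All probabilities refer to the random splits.

**iForest.** We use the model of Zheng et al. (2025), which has no subsampling and no height limit. If $n=1$, the iTree on $D$ is a leaf. Otherwise, a split value $s$ is drawn uniformly from $[x_1,x_n]$. Points at most $s$ go to the left child, the others go to the right child, and an iTree is grown on each child with fresh randomness. We ignore the null event that a split value equals a data point, so both children are nonempty.

**Notations.** The depth of $x$ is the number of splits on its path from the root to a leaf, and $\bar h(x;D)$ is its expectation. Let $D'\subsetneq D$ be the child to which the first split sends $x$. By the definition of the tree,

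$$
\bar h(x;D)=0\quad\text{if } n=1,\qquad\quad \bar h(x;D)=1+\mathbb E\big[\bar h(x;D')\big]\quad\text{if } n\ge 2. \tag{1}
$$

## 3 DEPTH FUNCTION OF IFOREST

In this section, we attach weights to the data points, measure the effect of one split on them, and read off the expected depth.

### 3.1 The weight removed by one split

**Definition 3.1.** Fix a target $x_i\in D$. For $j\ne i$, let $g_j$ be the distance from $x_j$ to its neighbor in the direction of $x_i$. That is, $g_j=x_{j+1}-x_j$ for $j<i$, and $g_j=x_j-x_{j-1}$ for $j>i$. The *weight* of $x_j$ and the *total weight* are

$$
w_j\triangleq\frac{g_j}{|x_j-x_i|}\,,\qquad W(x_i;D)\triangleq\sum_{j\ne i}w_j\,.
$$

**Lemma 3.2.** *If $n\ge2$, then every target $x_i\in D$ satisfies*

$$
\mathbb E\big[W(x_i;D')\big]=W(x_i;D)-1\,.
$$

Lemma 3.2 says that the mean loss of weight is the same for every dataset and every target. For example, take $D=\{0,1,3,7\}$ with target $1$. The points $0,3,7$ have weights $1,1,\frac23$. The three gaps are hit with probabilities $\frac17,\frac27,\frac47$, and the corresponding losses are $1,\frac53,\frac23$. The mean loss is $\frac{3+10+8}{21}=1$.

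### 3.2 Expected depth of a data point

By Lemma 3.2, the total weight obeys the recursion (1) that defines the expected depth. This gives the main theorem.

**Theorem 3.3** (Zheng et al., 2025, Theorem 3.5). *For every dataset $D=\{x_1<\dots<x_n\}$ and every $1\le i\le n$,*

$$
\bar h(x_i;D)=W(x_i;D)=\sum_{j=2}^{i}\frac{x_j-x_{j-1}}{x_i-x_{j-1}}+\sum_{j=i+1}^{n}\frac{x_j-x_{j-1}}{x_j-x_i}\,.
$$

Theorem 3.3 contains the two lemmas from which it was originally deduced. The cases $i=1$ and $i=n$ are Lemma 3.4 of Zheng et al. They identify the two sums as $\bar h(x_i;\{x_1,\dots,x_i\})$ and $\bar h(x_i;\{x_i,\dots,x_n\})$, which is the decomposition in their Lemma 3.3.

Zheng et al. also determine the depth of points outside the dataset. For completeness, we recover this result too by looking at the first split.

**Proposition 3.4** (Zheng et al., 2025). *The function $x\mapsto\bar h(x;D)$ is constant on $(-\infty,x_1]$, constant on $[x_n,\infty)$, and affine on each $[x_i,x_{i+1}]$.*

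Together, Theorem 3.3 and Proposition 3.4 describe the depth function on the whole line.

## 4 DISCUSSIONS

**Comparison with Earlier Proofs**

The ancestor argument interprets $w_j$ as the probability that the corresponding gap is split somewhere on the path of $x_i$. This event concerns the whole path, and finding its probability takes two steps. One first shows that it occurs exactly when the earliest split between $x_i$ and $x_j$ falls in that gap. One then finds the law of this earliest split, which happens at a random depth. The second step can be done by conditioning at a stopping time. Alternatively, as in Jain et al. (2026), one rebuilds the tree from exponential clocks and uses memorylessness to check that its law is unchanged.

Our proof needs neither step. It asks only whether the root split separates $x_j$ from $x_i$, which is the event that one uniform variable lies in a fixed interval. Table 1 lists what each proof has to establish.

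*Table 1: Ingredients of the proofs of Theorem 3.3.*

| Proof | Probabilistic device | Facts to establish |
|---|---|---|
| Zheng et al. | Random walk on pairs of endpoints | Formula for extreme points; effect of a new extreme point on interior points; left-right decomposition |
| Ancestors, with clocks | One exponential variable per gap | Law of the first clock to ring; equality in law of the clock tree and the iTree; ancestor criterion |
| Ancestors, without clocks | One stopping time per gap | Existence and law of the earliest split in an interval; ancestor criterion |
| This paper | The root split | The mean loss of weight is one |

The ancestor argument does give a probabilistic meaning to each separate term. Ours is simpler because it computes only their sum, which is all that the theorem asserts.

The general tools that we use are not new. Identifying an expected absorption time with a function that drops by one per step on average is first-step analysis, also known as additive drift (see He and Yao, 2001). That a uniform split separates two points with probability proportional to their distance underlies random cut forests (Guha et al., 2016). Szalai and Horváth (2026) also index the terms of the formula by data points, and call them apparent sizes. What we add is the use of these terms as a potential, through Lemma 3.2.

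**An Upper Bound in Higher Dimensions**

For $D\subset\mathbb R^d$, each node chooses an attribute uniformly among those that are not constant on it, and splits that attribute as in Section 2. Equation (1) still holds. Zheng et al. (2025) show that the expected depth need not equal the average of the expected depths of the projections, and they suggest looking for bounds instead. Since Lemma 3.2 concerns a single split, it remains usable when splits on different attributes are interleaved. Write $\mathbf x^{(k)}$ and $D^{(k)}$ for the projections on attribute $k$.

**Proposition 4.1.** *Suppose that attribute $k$ takes distinct values at the points of $D\subset\mathbb R^d$. Then every $\mathbf x\in D$ satisfies*

$$
\bar h(\mathbf x;D)\le d\cdot W\big(\mathbf x^{(k)};D^{(k)}\big)=d\cdot\bar h\big(\mathbf x^{(k)};D^{(k)}\big)\,.
$$

*The factor $d$ cannot be replaced by a smaller constant.*

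Proposition 4.1 shows that a point which is shallow in one attribute stays shallow up to a factor of $d$, however the other attributes are arranged.

## 5 CONCLUSIONS

We proved the one-dimensional expected depth formula of iForest by showing that one split removes one unit of weight on average. The proof uses only the uniform law of the split, linearity of expectation and induction on the sample size. The same identity gives an upper bound in higher dimensions, where we do not obtain an exact formula.

## A Proofs in Section 3

Sections A.1 and A.2 form the entire proof of the main theorem.

### A.1 Proof of Lemma 3.2

**Proof.** A point that stays with $x_i$ keeps its weight, because its neighbor in the direction of $x_i$ stays too. The point $x_j$ is cut off exactly when $s$ falls between $x_j$ and $x_i$. Since the $g_j$ list the length of every gap once,

$$
\mathbb E\big[W(x_i;D)-W(x_i;D')\big]
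=\sum_{j\ne i}\frac{g_j}{|x_j-x_i|}\cdot\frac{|x_j-x_i|}{x_n-x_1}
=\frac{\sum_{j\ne i}g_j}{x_n-x_1}=1\,. \qquad\square
$$

### A.2 Proof of Theorem 3.3

**Proof.** We show $\bar h=W$ by induction on $n$. Both vanish for $n=1$. For $n\ge2$, Equation (1), the induction hypothesis for $D'$ and Lemma 3.2 give

$$
\bar h(x_i;D)=1+\mathbb E\big[\bar h(x_i;D')\big]=1+\mathbb E\big[W(x_i;D')\big]=W(x_i;D)\,.
$$

The two sums in the theorem are $w_1+\dots+w_{i-1}$ and $w_{i+1}+\dots+w_n$. $\square$

### A.3 Proof of Proposition 3.4

**Proof.** A point $x\le x_1$ follows the path of $x_1$, and a point $x\ge x_n$ follows the path of $x_n$. This proves the first two claims.

Now let $x=(1-\lambda)x_i+\lambda x_{i+1}$ with $0\le\lambda\le1$. We prove

$$
\bar h(x;D)=(1-\lambda)\,\bar h(x_i;D)+\lambda\,\bar h(x_{i+1};D)
$$

by induction on $n\ge 2$. It suffices to check the identity conditionally on the gap that contains the first split. This gap determines both children.

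Suppose that the gap is $(x_i,x_{i+1})$, which is the only possibility when $n=2$. With probability $1-\lambda$, the point $x$ goes to the left child, whose largest point is $x_i\le x$, and then follows $x_i$. With probability $\lambda$, it goes to the right child and likewise follows $x_{i+1}$. The subtrees are independent of the position of $s$ within the gap, so the identity holds.

For any other gap, $x_i$, $x$ and $x_{i+1}$ go to the same child, in which $x_i$ and $x_{i+1}$ are still consecutive. The induction hypothesis applies to that child, and the first split adds one to all three depths. $\square$

## B Proof of Proposition 4.1

**Proof.** For $\mathbf x\in S\subseteq D$, write $V(S)=W(\mathbf x^{(k)};S^{(k)})$.

**Monotonicity.** Deleting a point other than $\mathbf x$ cannot increase $V$. Indeed, let $r_1<\dots<r_m$ be the distances from $\mathbf x^{(k)}$ to the projected points on one side of it, and let $r_0=0$. That side contributes $\sum_{j=1}^m(r_j-r_{j-1})/r_j$. Deleting the farthest point removes a positive term. Deleting the point at distance $r_j$ with $j<m$ lowers the sum by $(r_j-r_{j-1})(1/r_j-1/r_{j+1})>0$.

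**Upper bound.** We show $\bar h(\mathbf x;D)\le d\,V(D)$ by induction on $n$. Both sides vanish for $n=1$. For $n\ge2$, attribute $k$ is not constant, so it is chosen with probability at least $1/d$. Given this choice, $V$ drops by one on average, by Lemma 3.2. Given any other choice, $V$ does not increase. Hence $\mathbb E[V(D')]\le V(D)-1/d$. Attribute $k$ still takes distinct values on $D'$, so (1) and the induction hypothesis give

$$
\bar h(\mathbf x;D)\le 1+d\,\mathbb E[V(D')]\le d\,V(D)\,.
$$

The equality in the proposition is Theorem 3.3.

**Optimality.** For $d=1$ the bound is an equality. For $d\ge2$ and $0<\epsilon<1$, take $k=1$, and let $D$ consist of the target $\mathbf x=\mathbf 0$ and the points

$$
\mathbf y_j=(1+j\epsilon,\ \epsilon^{-j},\dots,\epsilon^{-j}),\qquad 1\le j\le m\,.
$$

Fix $m$ and let $\epsilon\to0$. Then $V(D)=1+\sum_{j=2}^m\epsilon/(1+j\epsilon)\to1$.

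Every internal node containing $\mathbf 0$ has the form $\{\mathbf 0,\mathbf y_1,\dots,\mathbf y_j\}$. At such a node, a split on attribute $1$ isolates $\mathbf 0$ with probability $(1+\epsilon)/(1+j\epsilon)\to1$. A split on any other attribute cuts off only $\mathbf y_j$ with probability at least $1-\epsilon$. By (1) and induction on $j$, the expected depth of $\mathbf 0$ in the iTree on this node tends to $a_j$, where

$$
a_0=0,\qquad a_j=1+(1-1/d)\,a_{j-1}\,.
$$

Therefore $\bar h(\mathbf 0;D)/V(D)\to a_m=d\,\big(1-(1-1/d)^m\big)$, which is arbitrarily close to $d$ for large $m$. $\square$
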